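\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\dD}{d_{\mathcal D}}
\newcommand{\dN}{d_{\mathcal N}}
\newcommand{\GammaD}{\Gamma_{\mathcal D}}
\newcommand{\GammaN}{\Gamma_{\mathcal N}}
\newcommand{\vA}{{\bm A}}
\newcommand{\vF}{{\bm F}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vg}{{\bm g}}
\newcommand{\vn}{{\bm n}}
\newcommand{\vq}{{\bm q}}
\newcommand{\vr}{{\bm r}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vnu}{{\bm \nu}}
\newcommand{\vphi}{{\bm \phi}}
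\newcommand{\vpsi}{{\bm \psi}}
\newcommand{\vT}{{\bm \Theta}}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title[Convergence of the deep least-squares method]
{A short convergence proof for the deep first-order system least squares method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Bersetche and Borthagaray on the almost
sure convergence of the deep First-Order System Least Squares (FOSLS) method with
Monte Carlo quadrature. By expanding the network in a fixed Fourier basis, we
bound the quadrature error by a deterministic constant times a random number that
does not depend on the network. This number tends to zero by the scalar law of
large numbers, and the theorem follows from one chain of inequalities. We need
neither $\Gamma$-convergence, nor subsequences, nor coverings of the parameter
set. Finally, we show that one hypothesis in the abstract version of the theorem
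must be strengthened, and we prove the amended statement.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Many neural network solvers for PDEs, such as those in \cite{E18,DGM18,BB},
minimize an integral loss that is only evaluated at random points. For a fixed
network, the law of large numbers justifies this practice. A trained network,
however, is selected after the points have been drawn, and so a convergence proof
has to control the quadrature error for all candidate networks at once. This
paper gives a simple way to do so for the deep FOSLS method of Bersetche and
Borthagaray \cite{BB}.

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, whose boundary is split
into disjoint parts $\GammaD$ and $\GammaN$ with $|\GammaD|>0$. We write $\vnu$
for the outer normal, $(\cdot,\cdot)$ for the $L^2(\Omega)$ inner product, and
$V:=\{w\in H^1(\Omega)\colon w=0\mbox{ on }\GammaD\}$. The problem under
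consideration is
\begin{equation}\label{eq:problem}
-\Div(\vA\nabla u)+Bu=f\ \mbox{ in }\Omega,\qquad
u=0\ \mbox{ on }\GammaD,\qquad
\vA\nabla u\cdot\vnu=0\ \mbox{ on }\GammaN .
\end{equation}
Here $f\in L^2(\Omega)$, the matrix $\vA\in[L^\infty(\Omega)]^{d\times d}$ is
symmetric and uniformly positive definite, and $B\colon V\to L^2(\Omega)$ is any
bounded linear operator, possibly nonlocal. As in the analysis of \cite{BB}, the
boundary data are homogeneous (see Remark~\ref{rem:statement}) and the problem is
assumed to be solvable for all right-hand sides: the operator
\[
S\colon V\to V',\qquad \langle Su,w\rangle:=(\vA\nabla u,\nabla w)+(Bu,w),
\]
is onto. Since $S$ is a compact perturbation of an isomorphism, the Fredholm
alternative then shows that it has a bounded inverse.

The method looks for $u$ together with its flux in the space
\[
\calA:=\{\vq=(u,\vphi)\in V\times H(\Div;\Omega)\colon
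\vphi\cdot\vnu=0\mbox{ on }\GammaN\}.
\]
We denote by $\|\cdot\|_\calA$ the norm of $H^1(\Omega)\times H(\Div;\Omega)$.
The condition on $\GammaN$ has its usual weak meaning,
$(\Div\vphi,w)+(\vphi,\nabla w)=0$ for all $w\in V$. The loss is
\begin{equation}\label{eq:loss}
\calL(\vq):=\|T\vq+\vF\|_{L^2(\Omega)}^2,\qquad
T\vq:=(\vphi-\vA\nabla u,\ \Div\vphi-Bu),\qquad \vF:=({\bm 0},f).
\end{equation}
It vanishes at $\vq_0:=(u_0,\vA\nabla u_0)\in\calA$, where $u_0$ solves
\eqref{eq:problem}. The main result of \cite{BB}, Theorem 3.3 there, says that
networks with bounded parameters that nearly minimize a Monte Carlo approximation
of $\calL$ are almost surely close to $\vq_0$, once the network, the parameter
bound and the sample are large enough.

The proof in \cite{BB} establishes the $\Gamma$-convergence of the sampled losses
through subsequence extractions and Egorov's theorem, and then appeals to the
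fundamental theorem of $\Gamma$-convergence. The obstacle problem is treated by
$\Gamma$-convergence in \cite{obstacle}. Analyses of related methods rely on
Rademacher complexity \cite{Shin,Hong,Li}, on concentration and entropy estimates
\cite{Doumeche}, or on compactness of the trial class \cite{Mukherjee}; see
\cite{Makridakis} for a survey. The shortest earlier route that we know of is the
classical consistency argument for statistical estimators, due to Wald
\cite{Wald} and Jennrich \cite{Jennrich}; see \cite{Hess} for a version in terms
of epi-convergence. It starts from an integrand that is pointwise continuous in
the parameters, brackets it by its extrema over small balls, shrinks the balls,
and extracts a finite subcover. For a general operator $B$, one must first
construct such an integrand, because $Bu$ is only defined almost everywhere.

Our observation is that a Fourier series carries out this construction and makes
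the bracketing and the covering unnecessary. The residual is nonlinear in the
parameters $\vT$, but it is affine in the network function. Expanding that
function therefore gives
\[
T\vq_\vT+\vF=\sum_j a_j(\vT)\,\vg_j,\qquad |a_j(\vT)|\le M,\qquad
\sum_j\|\vg_j\|_{L^2(\Omega)}<\infty,
\]
with fixed functions $\vg_j$. The quadrature error of the loss is then at most
$M^2$ times the sum of the quadrature errors of the products $\vg_j\cdot\vg_k$,
and \emph{this sum does not involve the network}. As a by-product, one event of
probability one serves all widths, depths and parameter bounds.

The tools themselves are classical. Bounding a quadrature error by a smoothness
norm times a quantity attached to the nodes is the idea behind the Koksma--Hlawka
inequality and the Fourier analysis of lattice rules \cite{Niederreiter}.
Comparing sampled and exact Gram matrices is standard for least squares in linear
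spaces \cite{CDL}. Lemma~\ref{lem:summable} is the $\ell^1$ case of Mourier's law
of large numbers \cite{Mourier}, and our last step is the usual comparison
argument for empirical minimizers. We prove all of these ingredients in the form
we need; from probability theory we only quote the strong law for real random
variables.

\subsection*{Organization of the paper}
Section~\ref{sec:description} recalls the method and the assumptions of
\cite{BB}. Section~\ref{sec:analysis} contains the whole proof of the convergence
theorem. Section~\ref{sec:general}, which that proof does not use, deals with the
abstract framework of \cite[Section 4]{BB}. Section~\ref{sec:conclusion} comments
on error bounds and on the scope of the argument.

\section{Description of the method}\label{sec:description}

\subsection{Networks and boundary conditions}
Let $\sigma$ be a smooth activation function. The networks analyzed in \cite{BB}
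are the maps $\vy_\vT=(v_\vT,\vpsi_\vT)\colon\R^d\to\R^{1+d}$ given by
\[
v_\vT(x)=B_v\,\sigma(A_vx+c_v),\qquad
\vpsi_\vT(x)=B_\vpsi\,\sigma(A_\vpsi x+c_\vpsi).
\]
Each has $n$ neurons, and $\vT\in\R^m$, $m=3n(d+1)$, lists all weights and
biases. The only feature of this architecture that we use is that
\begin{equation}\label{eq:smooth}
\vy_\vT(x)\mbox{ and its $x$-derivatives of order at most $d+2$ are continuous
in }(\vT,x).
\end{equation}

The boundary conditions are built into the trial functions. Let $\dD,\dN\ge0$
vanish on $\GammaD$ and $\GammaN$, respectively, and let the field $\vn$ extend
$\vnu|_{\GammaN}$. These auxiliary functions are smooth in
\cite[Section 3]{BB}; Lipschitz continuity is enough here. Then
\[
\Pi(v,\vpsi):=\Big(\dD\,v,\ \vpsi-\frac{\vpsi\cdot\vn}{1+\dN}\,\vn\Big)
\]
is a bounded linear map from $[C^1(\overline\Omega)]^{1+d}$ to $\calA$, and the
trial functions are $\vq_\vT:=\Pi\vy_\vT$. We keep the approximability hypothesis
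\cite[(3.2)]{BB}:
\begin{equation}\label{eq:hypothesis}
\inf_{\vT\in\R^m}\|\vq_\vT-\vq_0\|_\calA\to0\quad\mbox{as }m\to\infty.
\end{equation}

\subsection{The discrete loss}
Let $X_1,X_2,\dots$ be independent and uniformly distributed in $\Omega$. For an
integrable function $h$, we denote the Monte Carlo rule and its error by
\[
Q_Nh:=\frac{|\Omega|}{N}\sum_{i=1}^Nh(X_i),\qquad E_Nh:=Q_Nh-\int_\Omega h .
\]
The strong law of large numbers states that, for each such $h$, $E_Nh\to0$ almost
surely. Given $R>0$, the exact and discrete losses are
\[
L(\vT):=\int_\Omega|\vr_\vT|^2=\calL(\vq_\vT),\qquad
L_N(\vT):=Q_N|\vr_\vT|^2,\qquad\mbox{where }\vr_\vT:=T\vq_\vT+\vF,
\]
for $|\vT|\le R$. Both are set to $+\infty$ for $|\vT|>R$. The method consists in
minimizing $L_N$.

Since $L_N$ involves point values, we must say which representatives of the
classes $\vr_\vT$ are meant. We take them so that
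\begin{equation}\label{eq:representatives}
\vT\mapsto\vr_\vT(x)\mbox{ is continuous for a.e. }x\in\Omega.
\end{equation}
If $B$ is a differential operator, as in the examples of \cite{BB}, this is what
one gets by evaluating the formula for $\vr_\vT$ with any fixed representatives
of the data. For an abstract $B$, no choice is specified in \cite{BB}. The proof
of Lemma~\ref{lem:separation} shows that a choice satisfying
\eqref{eq:representatives} always exists and is unique outside one null set, so
\eqref{eq:representatives} places no restriction on the problem.

\section{Analysis of the method}\label{sec:analysis}

We first recall that the exact loss measures the error. We then bound the
quadrature error, and combine the two facts. The letter $C$ denotes constants
that do not depend on the network.

\subsection{Ellipticity}
The following estimate is due to Cai, Lazarov, Manteuffel and McCormick
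\cite{Cai94}, and is quoted in \cite{BB}. For completeness we include a known
short argument; cf.\ \cite{Ku,Zhang}.

\begin{lemma}[ellipticity]\label{lem:ellipticity}
There are $\alpha,\beta>0$ such that
$\alpha\|\vq-\vq_0\|_\calA^2\le\calL(\vq)\le\beta\|\vq-\vq_0\|_\calA^2$ for all
$\vq\in\calA$.
\end{lemma}

\begin{proof}
Let $(u,\vphi):=\vq-\vq_0$ and $(\vr_1,r_2):=T(u,\vphi)=T\vq+\vF$. The upper
bound holds because $T$ is bounded. For $w\in V$,
\[
\langle Su,w\rangle=(\vphi-\vr_1,\nabla w)+(\Div\vphi-r_2,w)
=-(\vr_1,\nabla w)-(r_2,w),
\]
so that $\|u\|_{H^1(\Omega)}\le C\calL(\vq)^{1/2}$. The same bound follows for
the $L^2$ norms of $\vphi=\vr_1+\vA\nabla u$ and $\Div\vphi=r_2+Bu$.
\end{proof}

\subsection{The quadrature error}
The key step is to separate the parameters from the space variable.

\begin{lemma}[separation of variables]\label{lem:separation}
There are functions $\vg_0,\vg_1,\dots$, independent of $m$, with
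$\sum_j\|\vg_j\|_{L^2(\Omega)}<\infty$, and for each $m$ there are continuous
functions $a_j\colon\R^m\to\R$, such that for a.e.\ $x\in\Omega$
\begin{equation}\label{eq:expansion}
\vr_\vT(x)=\sum_{j\ge0}a_j(\vT)\,\vg_j(x)\qquad\mbox{for all }\vT\in\R^m.
\end{equation}
Moreover, $M=M(m,R):=\sup\{|a_j(\vT)|\colon j\ge0,\ |\vT|\le R\}$ is finite for
every $R$.
\end{lemma}

\begin{proof}
Fix an open cube $D\supset\overline\Omega$ and $\zeta\in C_c^\infty(D)$ with
$\zeta=1$ near $\overline\Omega$. Let $\{\ve_j\}_{j\ge1}$ be the real
trigonometric orthonormal basis of $[L^2(D)]^{1+d}$, let $\xi_j\in\Z^d$ be the
frequency of $\ve_j$, and put $\rho_j:=(1+|\xi_j|)^{-d-2}$. Each frequency occurs
at most $2(d+1)$ times, so
\[
\sum_{j\ge1}\rho_j\|\ve_j\|_{C^1(\overline D)}
\le C\sum_{\xi\in\Z^d}(1+|\xi|)^{-d-1}<\infty .
\]
Integrating by parts $d+2$ times, we see that
\begin{equation}\label{eq:coefficients}
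a_j(\vT):=\frac1{\rho_j}\int_D\zeta\,\vy_\vT\cdot\ve_j
\qquad\mbox{satisfies}\qquad
|a_j(\vT)|\le C\|\vy_\vT\|_{C^{d+2}(\overline D)} .
\end{equation}
By \eqref{eq:smooth}, the $a_j$ are continuous and uniformly bounded on balls.
The two displays show that the Fourier series
$\zeta\vy_\vT=\sum_{j\ge1}a_j(\vT)\rho_j\ve_j$ converges in $C^1(\overline D)$.
Applying the bounded linear map $T\Pi$, we obtain \eqref{eq:expansion} as an
identity in $L^2(\Omega)$, with
\[
a_0:=1,\qquad \vg_0:=\vF,\qquad \vg_j:=\rho_j\,T\Pi\ve_j\quad(j\ge1),
\]
and $\sum_j\|\vg_j\|_{L^2(\Omega)}<\infty$.

For the point values, fix representatives of the $\vg_j$. At almost every $x$ we
have $\sum_j|\vg_j(x)|<\infty$, and there the series in \eqref{eq:expansion}
converges locally uniformly in $\vT$. Its sum is thus a choice of representatives
satisfying \eqref{eq:representatives}. Outside one null set, any other such
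choice agrees with it for all rational $\vT$, and hence for all $\vT$.
\end{proof}

Only countably many fixed functions remain to be integrated. The scalar law of
large numbers takes care of them.

\begin{lemma}[summable families]\label{lem:summable}
If $\sum_{j}\|h_j\|_{L^1(\Omega)}<\infty$, then $\sum_j|E_Nh_j|\to0$ almost
surely.
\end{lemma}

\begin{proof}
Let $t_J:=\sum_{j>J}|h_j|$. Almost surely, the strong law holds simultaneously
for all the $h_j$ and all the $t_J$. In that case, for every $J$,
\[
\sum_j|E_Nh_j|\le\sum_{j\le J}|E_Nh_j|+Q_Nt_J+\int_\Omega t_J
\xrightarrow[N\to\infty]{}2\int_\Omega t_J ,
\]
and the last integral tends to zero as $J\to\infty$.
\end{proof}

\begin{theorem}[almost sure uniform convergence]\label{teo:uniform}
Let $\eta_N:=\sum_{j,k\ge0}|E_N(\vg_j\cdot\vg_k)|$. Almost surely, $\eta_N\to0$
and
\begin{equation}\label{eq:uniform}
|L_N(\vT)-L(\vT)|\le M^2\eta_N\qquad\mbox{for all $m$, $R$, $N$ and }|\vT|\le R .
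\end{equation}
\end{theorem}

\begin{proof}
Since $\sum_{j,k}\|\vg_j\cdot\vg_k\|_{L^1(\Omega)}\le
\big(\sum_j\|\vg_j\|_{L^2(\Omega)}\big)^2<\infty$, Lemma~\ref{lem:summable} gives
$\eta_N\to0$. Almost surely, \eqref{eq:expansion} holds with absolute convergence
at every $X_i$, for every $m$. We square it and apply $E_N$ term by term:
\[
L_N(\vT)-L(\vT)=\sum_{j,k\ge0}a_j(\vT)\,a_k(\vT)\,E_N(\vg_j\cdot\vg_k).\qedhere
\]
\end{proof}

\subsection{Convergence of the method}
We can now prove \cite[Theorem 3.3]{BB}.

\begin{theorem}[convergence]\label{teo:conv}
Assume \eqref{eq:hypothesis} and let $\eps>0$. There is $m_0$, and for each
$m\ge m_0$ there is $R_0$, both deterministic, such that the following holds
almost surely. If $R\ge R_0$ and $\{\vT_N\}\subset\R^m$ is any sequence, possibly
depending on the sample, with
\[
|\vT_N|\le R\qquad\mbox{and}\qquad\delta_N:=L_N(\vT_N)-\inf_{\R^m}L_N\to0,
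\]
then $\|\vq_{\vT_N}-\vq_0\|_{\calA}\le\eps$ for all sufficiently large $N$.
\end{theorem}

\begin{proof}
By \eqref{eq:hypothesis} and Lemma~\ref{lem:ellipticity}, for every large $m$
there is $\vT^*\in\R^m$ with $\calL(\vq_{\vT^*})\le\alpha\eps^2/2$. Take
$R_0>|\vT^*|$. On the event of Theorem~\ref{teo:uniform},
\begin{equation}\label{eq:chain}
\begin{aligned}
\alpha\|\vq_{\vT_N}-\vq_0\|_\calA^2\le L(\vT_N)
&\le L_N(\vT_N)+M^2\eta_N\\
&\le L_N(\vT^*)+\delta_N+M^2\eta_N
\le L(\vT^*)+\delta_N+2M^2\eta_N .
\end{aligned}
\end{equation}
The right-hand side is at most $\alpha\eps^2$ as soon as
$\delta_N+2M^2\eta_N\le\alpha\eps^2/2$.
\end{proof}

\begin{remark}[comparison with the original statement]\label{rem:statement}
In \cite{BB}, the sequence is required to satisfy
$\lim_NL_N(\vT_N)=\lim_N(\inf_{\R^m}L_N)$. This implies $\delta_N\to0$, because
$0\le\inf_{\R^m}L_N\le L_N(\vT^*)$ stays bounded. Nonhomogeneous boundary data
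are reduced in \cite[Section 3]{BB} to a loss of the form \eqref{eq:loss} with
another $\vF\in[L^2(\Omega)]^{d+1}$. That case is covered as well, since we have
only used that $\vF$ is square integrable and $T\vq_0+\vF=0$.
\end{remark}

\begin{remark}[$\Gamma$-convergence]\label{rem:gamma}
The almost sure $\Gamma$-convergence of $L_N$ to $L$, which is
\cite[Theorem 3.2]{BB}, also follows from \eqref{eq:uniform}. By
\eqref{eq:expansion}, $L$ is continuous on the closed ball $\{|\vT|\le R\}$, so
$L_N(\vT_N)\to L(\vT)$ whenever $\vT_N\to\vT$ within the ball. On its open
complement, all the functionals equal $+\infty$. This gives the lim-inf
inequality, and constant sequences give the lim-sup inequality.
\end{remark}

\section{General framework}\label{sec:general}

An abstract version of the convergence theorem is stated in
\cite[Section 4]{BB}. There, $\calA$ is a normed space of functions,
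$\calA_m=\{\vq_\vT\colon\vT\in\R^m\}\subset\calA$, and the loss
$\calL\colon\calA\to\R$ is an integral functional with
\[
\calL(\vq_\vT)=\sum_{i=1}^K\int_{\omega_i}G_i(\vT,x)\,d\mu_i(x)
\]
for some finite measures $\mu_i$. The functionals $L$ and $L_N$ are defined as
before, with the $i$-th integral sampled according to $\mu_i/\mu_i(\omega_i)$.
The hypotheses are the following.
\begin{itemize}
\item[(H1)] $\vq_\vT$ depends continuously on $\vT$.
\item[(H2)] If $\vq_{\vT_n}\to\vq_\vT$, then $G_i(\vT_n,\cdot)\to G_i(\vT,\cdot)$
$\mu_i$-a.e.\ along a subsequence.
\item[(H3)] For each $R$, the functions $|G_i(\vT,\cdot)|$ with $|\vT|<R$ have a
common $\mu_i$-integrable majorant.
\item[(H4)] $\calL$ attains its minimum at exactly one point $\vq_0\in\calA$.
\item[(H5)] $\sup_{\vq\in\calI_m}\|\vq-\vq_0\|_\calA\to0$ as $m\to\infty$, where
$\calI_m:=\{\vq\in\calA_m\colon\calL(\vq)\le\inf_{\calA_m}\calL+1/m\}$.
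\end{itemize}

These conditions are not quite sufficient. In the argument of \cite{BB}, the set
provided by Egorov's theorem depends on the sequence $\{\vT_N\}$, and therefore
so does the exceptional event; but discrete minimizers depend on the sample.
Section~\ref{sec:analysis} shows that the FOSLS theorems are nevertheless true.
The abstract statements \cite[Theorems 4.1 and 4.2]{BB}, on the other hand, can
fail.

\begin{example}[insufficiency of (H2)]
Let $\calA=\{q\in H^1(0,1)\colon q(0)=0\}$ and
$\calL(q)=\|q\|_\calA^2=\int_0^1|q'|^2$, whose minimizer is the zero function.
For $k=1,2,\dots$ in turn, list all unions of $k$ of the intervals
$((i-1)/k^2,i/k^2]$, $1\le i\le k^2$. This yields sets $W_1=(0,1],W_2,\dots$ with
$|W_j|\to0$, and each finite subset of $(0,1)$ lies in infinitely many of them.
Put $z_{1/j}:=1-\chi_{W_j}$, define $z_t$ by linear interpolation in $t$ between
consecutive points $1/j$, and let $z_t:=1$ for $t\le0$ and $z_t:=0$ for $t\ge1$.
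With $t$ the first coordinate of $\vT$, set
\[
q_\vT(x):=\int_0^xz_t,\qquad G(\vT,x)=z_t(x)^2 .
\]
The map $t\mapsto z_t$ is continuous into $L^2(0,1)$, we have $0\le G\le1$, and
$\calA_m$ contains the zero function. Hence (H1)--(H5) hold.

Now take any $m$, $R$ and any sample. For each $N$, choose $j>\max\{N,1/R\}$ with
$X_1,\dots,X_N\in W_j$, and let $\vT_N:=(1/j,0,\dots,0)$. Then $L_N(\vT_N)=0$, so
$\vT_N$ minimizes $L_N$, but $\|q_{\vT_N}\|_\calA\to1$. Since $\vT_N\to{\bm 0}$
and $L({\bm 0})=1$, the lim-inf inequality fails too.
\end{example}

It is enough to replace (H2) by the analogue of \eqref{eq:representatives}:
\begin{itemize}
\item[(H2$'$)] For $\mu_i$-a.e.\ $x$, the function $G_i(\cdot,x)$ is continuous.
\end{itemize}
Hypothesis (H1) is then superfluous. The first assertion below is the uniform law
of \cite{Mourier,Jennrich}. We derive it from Lemma~\ref{lem:summable} through
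the series representation of Bochner integrable functions \cite{Mikusinski}.

\begin{theorem}[convergence, general case]\label{teo:general}
Under {\rm(H2$'$)} and {\rm(H3)}, almost surely
$\sup_{|\vT|\le R}|L_N(\vT)-L(\vT)|\to0$ for all $m$ and $R$, and $L_N$
$\Gamma$-converges to $L$. If {\rm(H4)} and {\rm(H5)} also hold, then so does the
conclusion of Theorem~\ref{teo:conv}.
\end{theorem}

\begin{proof}
For the uniform convergence it suffices to fix $i$, $m$ and an integer $R$. Let
$Z:=\{|\vT|\le R\}$. The map $U\colon x\mapsto G_i(\cdot,x)$ takes values a.e.\
in the separable space $C(Z)$. It is measurable, because its distance to a fixed
element of $C(Z)$ is a supremum over rational $\vT$, and its norm is integrable
by (H3). Hence there are simple functions $U_n$ with
$\int\|U-U_n\|_{C(Z)}\,d\mu_i\le2^{-n}$, $n\ge1$. With $U_0:=0$, we have
$U=\sum_{n\ge1}(U_n-U_{n-1})$ a.e. Each difference is a finite sum of products
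$a(\vT)h(x)$, where $\|a\|_{C(Z)}=1$ and the functions $h$ are multiples of
indicators of disjoint sets. Thus, for a.e.\ $x$ and all $\vT\in Z$,
\[
G_i(\vT,x)=\sum_ja_j(\vT)h_j(x),\qquad |a_j|\le1,\qquad
\sum_j\|h_j\|_{L^1(\mu_i)}<\infty .
\]
Lemma~\ref{lem:summable}, whose proof applies to any finite measure, gives the
uniform convergence. The $\Gamma$-convergence follows as in
Remark~\ref{rem:gamma}.

By (H5), for all large $m$ the set $\calI_m$ lies within distance $\eps$ of
$\vq_0$. Choose $\vT^*$ with $\calL(\vq_{\vT^*})<\inf_{\calA_m}\calL+1/m$, and
$R_0>|\vT^*|$. As in \eqref{eq:chain}, $\limsup_NL(\vT_N)\le L(\vT^*)$, and so
$\vq_{\vT_N}\in\calI_m$ for all large $N$.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

We have obtained the convergence of the deep FOSLS method from the ellipticity of
the loss, the decay of Fourier coefficients, and the scalar law of large numbers.
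We close with two comments.

\begin{remark}[error bounds]
Estimate \eqref{eq:chain} is valid for each $N$ and each $|\vT^*|\le R$.
Consequently, almost surely,
\[
\alpha\|\vq_{\vT_N}-\vq_0\|_\calA^2\le
\beta\inf_{|\vT|\le R}\|\vq_\vT-\vq_0\|_\calA^2+\delta_N+2M(m,R)^2\eta_N
\]
for all $m$, $R$ and $N$. One may therefore let $m$ and $R$ grow with $N$, as
long as $M^2\eta_N\to0$. If $f\in L^4(\Omega)$ and $B$ is a first-order
differential operator with bounded coefficients, then
$\sum_j\|\vg_j\|_{L^4(\Omega)}<\infty$, and the variance bound
$\mathbb{E}|E_Nh|\le(|\Omega|/N)^{1/2}\|h\|_{L^2(\Omega)}$ yields
$\mathbb{E}\,\eta_N\le CN^{-1/2}$. Because \eqref{eq:coefficients} involves $d+2$
derivatives, we make no claim that the constants behave well in high dimensions.
\end{remark}

\begin{remark}[other networks]
Condition \eqref{eq:smooth} holds for networks of any depth with
$\sigma\in C^{d+2}(\R)$, bounded or not, and Section~\ref{sec:analysis} applies
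to them without change. If $B$ is a first-order differential operator with
bounded coefficients, then $\sigma\in C^1(\R)$ suffices, by
Theorem~\ref{teo:general}. Indeed, (H2$'$) is then clear, (H3) follows from
$|\vr_\vT|\le C(m,R)+|f|$, and (H4) and (H5) follow from
Lemma~\ref{lem:ellipticity} and \eqref{eq:hypothesis}. The ReLU activation falls
outside the smoothness assumption of \cite[Section 3]{BB}, and we do not treat it
here.
\end{remark}

\end{document}
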